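\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts}
\title{A short proof of the sample lower bound for inverse covariance estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\RR{\mathbb{R}}
\def\qed{\hfill $\square$ \bigskip}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{Im}

\begin{document}
\maketitle

\begin{abstract}
Eldan proved that fewer than $d/3$ samples of a $d$-dimensional Gaussian vector do not suffice to find the rank of the conditional covariance of two coordinates given the others. We deduce this from one application of Fatou's lemma. The argument involves no estimates, and it works for every sample size below $d$, which is the optimal range.
\end{abstract}

\section{Introduction}

Let $Y$ be a centered Gaussian vector in $\RR^d$, $d \geq 2$, with an unknown covariance matrix $A$. The direct interaction between its first two coordinates is described by their conditional covariance given the remaining $d-2$. For invertible $A$, this $2 \times 2$ matrix is the inverse of the upper left block of $A^{-1}$. Although it consists of only three numbers, Eldan \cite{E} showed that learning even its rank takes at least $d/3$ samples. This note gives a short proof of his theorem, in a stronger form.

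We keep the notation of \cite{E}. Write $E = \mathrm{span}\{e_1,e_2\}$ and let $B_d$ be the Euclidean unit ball. For a positive semi-definite $A$, the matrix $C_E(A)$ is the covariance of a uniform point in the possibly degenerate ellipse $A^{1/2}B_d \cap E$. It is a positive multiple of the conditional covariance above. The ellipse is a neighborhood of the origin in the subspace $E \cap \im A$, so
\begin{equation} \label{rank}
\rank C_E(A) = \dim (E \cap \im A).
\end{equation}
Nothing else about $C_E(A)$ will be needed.

\begin{theorem} \label{main}
Let $n<d$ and $p > \frac12$, and let $X_1,\dots,X_n$ be independent standard Gaussian vectors in $\RR^d$. No measurable function $F:(\RR^d)^n \to \{0,1,2\}$ satisfies
\begin{equation} \label{goal}
\PP\left( F(A^{1/2}X_1,\dots,A^{1/2}X_n) = \rank C_E(A) \right) \geq p
\end{equation}
for all positive semi-definite $d \times d$ matrices $A$.
\end{theorem}

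Taking $n<d/3$ and $p=0.9$ gives \cite[Theorem 1.1]{E}. That statement reads ``positive semi-definite $A \in GL(d)$'', but singular matrices are meant to be included: its proof uses them, and without them $F \equiv 2$ is always correct. Remark \ref{invertible} gives a version for invertible matrices alone.

The proof rests on the following idea. Let the first coordinate be a random linear function of the other $d-1$, plus independent noise of size $t$. The rank in (\ref{rank}) jumps from $1$ to $2$ as soon as $t$ is positive. However, any $n \leq d-1$ generic observations are fitted exactly by some linear function. The sample therefore has a density even at $t=0$, and this density is continuous in $t$, so no function of the sample can follow the jump.

Comparing two mixtures of distributions is a standard device going back to Le Cam, and it is also the starting point of \cite{E}. There the identity is compared with the projection onto a random hyperplane. The estimator is symmetrized over rotations, the problem is reduced to two Wishart laws, and their distance is bounded using the Wishart density and moments of random determinants. None of these steps is needed here. The two mixtures that we use appear in work of Fleming and Yoshida \cite[Section 5]{FY} on testing the linearity of functions, where they are compared through relative entropy and Pinsker's inequality. Azriel \cite{A} similarly hides the noise variance of a fixed-design regression in a Gaussian prior on the means. What we add is the observation that these mixtures settle Eldan's problem, and that continuity alone is enough. For lower bounds on partial correlations when $n>d$, also obtained through regression, see \cite{WKR}.

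\section{Proof of the theorem}

Suppose that $F$ satisfies (\ref{goal}). We regard its argument as an $n \times d$ matrix whose rows are the samples.

For $v \in \RR^{d-1}$ and $t \geq 0$, let $A_{v,t}$ be the covariance matrix of
$$
\big( \langle v, Z \rangle + t \xi,\ Z \big),
$$
where $(\xi,Z)$ is a standard Gaussian vector in $\RR \times \RR^{d-1}$. The image of $A_{v,t}$ is the support of this vector. For $t>0$ it is all of $\RR^d$. For $t=0$ it is a hyperplane not containing $e_1$, which meets $E$ in a line. By (\ref{rank}), the rank of $C_E(A_{v,t})$ is $2$ in the first case and $1$ in the second.

A matrix of $n$ independent samples of this vector can be written as $[\,Wv+tg,\ W\,]$, where $W \in \RR^{n \times (d-1)}$ and $g \in \RR^n$ have independent standard Gaussian entries. Hence (\ref{goal}) gives
\begin{equation} \label{jump}
\PP\big( F[\,Wv+tg,\ W\,] = 1 \big) \
\begin{cases}
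\ \geq p & \text{if } t=0, \\
\ \leq 1-p & \text{if } t>0.
\end{cases}
\end{equation}
This holds for every $v$, so it remains true when $v$ is a standard Gaussian vector independent of $(W,g)$, as we now assume.

Given $W$, the vector $Wv+tg$ is centered Gaussian with covariance $\Sigma_t = WW^T + t^2 I_n$. Since $n \leq d-1$, the rows of $W$ are almost surely linearly independent. Thus $\Sigma_t$ is invertible for all $t \geq 0$, \emph{including $t=0$}, and the conditional density
$$
\varphi_t(y) = \det(2\pi \Sigma_t)^{-1/2} \exp\left( -\tfrac12 \langle \Sigma_t^{-1} y, y \rangle \right), \qquad y \in \RR^n,
$$
converges pointwise to $\varphi_0(y)$ as $t \downarrow 0$. By (\ref{jump}) and Fatou's lemma,
$$
p \ \leq \ \EE_W \int_{\{y \,:\, F[y,W]=1\}} \varphi_0(y)\,dy
\ \leq \ \liminf_{t \downarrow 0}\ \EE_W \int_{\{y \,:\, F[y,W]=1\}} \varphi_t(y)\,dy
\ \leq \ 1-p .
$$
This is impossible for $p>\frac12$. \qed

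\begin{remark} \label{invertible} \normalfont
The same construction applies to $k$ coordinates, and to invertible matrices. Suppose $n \leq d-k$. For a positive semi-definite $k \times k$ matrix $S$ and $V \in \RR^{(d-k) \times k}$, let $A_{V,S}$ be the covariance of $(V^T Z + S^{1/2}\xi,\ Z)$, where $(\xi,Z)$ is standard Gaussian in $\RR^k \times \RR^{d-k}$. The conditional covariance of the first $k$ coordinates given the rest is $S$. If $S$ is invertible, then so is $A_{V,S}$, and the upper left block of its inverse is $S^{-1}$. We claim that for any such $S_1,\dots,S_m$ and any measurable $H:(\RR^d)^n \to \{1,\dots,m\}$,
\begin{equation} \label{guess}
\inf_{j,V}\ \PP\left( H\big(A_{V,S_j}^{1/2}X_1,\dots,A_{V,S_j}^{1/2}X_n\big) = j \right) \leq \frac1m .
\end{equation}

To see this, let $V$, $W \in \RR^{n \times (d-k)}$ and $G \in \RR^{n \times k}$ have independent standard Gaussian entries, and set
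$$
M_{j,t} = [\,WV + tGS_j^{1/2},\ W\,], \qquad M = [\,WV,\ W\,].
$$
Given $W$, the first block of $M_{j,t}$ is centered Gaussian with covariance $I_k \otimes WW^T + t^2 S_j \otimes I_n$, which is almost surely invertible even at $t=0$. As before, the density of $M_{j,t}$ converges almost everywhere to that of $M$, so the laws converge in total variation by Scheff\'e's lemma. For $t>0$ put $H_t[U,W] = H[U/t,W]$. Given $V$, the variable $H_t(M_{j,t})$ is the output of $H$ on $n$ independent samples with covariance $A_{V/t,S_j}$. If $q$ denotes the infimum in (\ref{guess}), then as $t \downarrow 0$,
$$
mq \leq \sum_{j=1}^m \PP\big(H_t(M_{j,t})=j\big) = \sum_{j=1}^m \PP\big(H_t(M)=j\big) + o(1) = 1+o(1),
$$
which proves the claim.

For example, take $k=2$, fix $R>0$, and choose positive definite $S_j$ with $(S_j^{-1})_{1,2} = 3jR$. An estimate of $(A^{-1})_{1,2}$ with error at most $R$ identifies $j$, and $m$ is arbitrary. So for $n \leq d-2$, no estimator achieves this accuracy with a probability bounded away from zero over all positive definite $A$.
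\end{remark}

\begin{remark} \normalfont
Allow the estimator to use auxiliary randomness. The arguments above still apply, with indicators replaced by conditional probabilities. The largest $p$ for which (\ref{goal}) can hold for all $A$ is then exactly
$$
\tfrac13 \ \text{ if } n \leq d-2, \qquad \tfrac12 \ \text{ if } n=d-1, \qquad 1 \ \text{ if } n \geq d.
$$
The upper bound $\frac13$ follows from (\ref{guess}) with $k=2$ and three matrices $S_j$ of ranks $0,1,2$, because $E \cap \im A_{V,S} = \im S \times \{0\}$. The upper bound $\frac12$ is Theorem \ref{main}.

Conversely, a uniform guess attains $\frac13$. When $n \geq \rank A$, the span $L$ of the samples is almost surely $\im A$, so the answer $\dim(E \cap L)$ attains $1$ for $n \geq d$. For $n=d-1$, this answer is correct for singular $A$ and the answer $2$ is correct for invertible $A$, so choosing between them with a fair coin attains $\frac12$. This and Remark \ref{invertible} give exact forms of the asymptotic statements in \cite[Remarks 2.2 and 2.3]{E}.
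\end{remark}

\begin{remark} \normalfont
The longer argument of \cite{E} yields something beyond the theorem stated there: an explicit total variation bound in which one hypothesis is $A=I_d$. Our invertible matrices are badly conditioned, and we do not recover that bound.
\end{remark}

\end{document}
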